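\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\veca}{\mathbf{a}}
\newcommand{\vece}{\mathbf{e}}
\newcommand{\vecg}{\mathbf{g}}
\newcommand{\vecm}{\mathbf{m}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vecy}{\mathbf{y}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\vopt}{\mathbf{v}_{\mathrm{opt}}}
\newcommand{\matG}{\mathbf{G}}
\newcommand{\matP}{\mathbf{P}}
\newcommand{\matQ}{\mathbf{Q}}
\newcommand{\matS}{\boldsymbol{\Sigma}}
\newcommand{\ones}{\mathbf{1}}
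\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The Optimal Decoding Error of Stochastic Block Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient codes let a distributed learning system approximate a sum of gradients without waiting for its slowest nodes. The stochastic block code (SBC) of Charles and Papailiopoulos is a family of random gradient codes whose extreme members are the fractional repetition code and the Bernoulli gradient code. Existing analyses bound its error only from above, through suboptimal decoders. We determine the asymptotic error of SBCs under optimal decoding, including the leading constant, when a constant fraction of the nodes straggle at random. We also find the sharp threshold for exact recovery and show that a linear-time decoder attains it. This decoder improves on the main error bound stated for SBCs, which we show to be false for the original decoder. Finally, for blocks of superlogarithmic size, an SBC can gain a constant factor over a Bernoulli code of equal load only if its blocks are easy to detect.
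\end{abstract}

\section{Introduction}

A synchronous step of distributed gradient descent ends only when the slowest compute node has reported. Gradient coding \cite{tandon} removes the need to wait for such {\it stragglers} by assigning each gradient to several nodes. Approximate gradient codes \cite{raviv,cpe} accept a small error in the recovered sum in exchange for a much lighter load per node. The limits of this trade-off under random stragglers are studied in \cite{wang}.

Two basic approximate codes were analyzed in \cite{cpe}. The fractional repetition code (FRC) is very accurate under random stragglers, but its visible block structure makes it easy to attack. The Bernoulli gradient code (BGC) has no such structure and is less accurate. Charles and Papailiopoulos \cite{cp} connected the two through the {\it stochastic block code} (SBC). Their main theorem bounds the error of a decoder that uses one node from each block. They left the error of optimal, that is, least-squares, decoding as an open problem.

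Optimal decoding has since been analyzed for other codes. Kadhe, Koyluoglu and Ramchandran \cite{kadhe} compute its error exactly for block designs, and \cite{soft,jiang} give upper bounds for random analogues of designs. Glasgow and Wootters \cite{gw} treat codes whose nodes are the edges of an expander. DeMichele, Glasgow and Moreira \cite{dgm} characterize the linear dependencies of sparse random matrices and apply this to a code designed for both random and adversarial stragglers. To our knowledge, the asymptotic optimal error has remained unknown for SBCs, and even for BGCs.

We ask three questions: 1) what is the least error with which an SBC can be decoded, 2) when is this error zero, and 3) how much of this performance is available in linear time?

\subsection{Our Contributions}

Suppose that there are $k$ nodes, of which a random fraction $\rho$ respond. Let $d$ and $D$ be the mean and variance of the load of a node. Let $\lambda$ be the expected number of responding nodes in a block that compute exactly the tasks of that block. Whenever the block size and $D$ tend to infinity, however slowly, we prove that
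$$\EE\err(\vopt)=\left(\frac{1-\rho}{\rho}\,e^{-\lambda}+o(1)\right)\frac{kD}{d^2}.$$
We also determine the probability of exact recovery, and we give a linear-time decoder with non-asymptotic guarantees.

The main theorem of \cite{cp} concerns nodes that compute a block of $s$ tasks and about $\gamma<s$ further random tasks. Its bound is of order at least $k\sqrt{\ln k}\,(\gamma/s)^{3/2}$. For $s=o(k)$, we show that the optimal error is zero when $\gamma\le\ln(\rho s/\ln k)-1$, and is asymptotic to $\frac{1-\rho}{\rho}k\gamma/(s+\gamma)^2$ when $\gamma\ge(1+\delta)\ln s$.

\section{Preliminaries}

Vectors and matrices are written in bold. We write $\ones$ for the all ones vector in $\mathbb{R}^k$, $\vece_i$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean norm, and $\II$ for the indicator of an event. The letters $c,C$ denote positive constants that may change between occurrences.

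\subsection{Gradient Codes}

A master node wants the sum of $k$ gradients $f_1,\ldots,f_k$ and has $k$ compute nodes. A gradient code is specified by a $k\times k$ {\it function assignment matrix} $\matG$ with columns $\vecg_j$. Node $j$ returns $\sum_i\matG_{i,j}f_i$, and its {\it load} is the number of non-zero entries of $\vecg_j$. The master hears from a set $T$ of $r$ non-stragglers and combines their messages with a vector of weights $\vecv$ supported on $T$. As in \cite{cp}, the error is
$$\err(\vecv)=\|\matG\vecv-\ones\|^2 .$$
We write $\vopt$ for any minimizer of the error among vectors supported on $T$.

Throughout, $T$ is a uniformly random set of size $r$, independent of $\matG$, and $\rho=r/k$. In asymptotic statements, $k\to\infty$, $\rho\to\rho_0\in(0,1)$, and all other parameters may depend on $k$.

\section{Gradient Coding Methods}

We recall the two codes from which SBCs are built. Let $s$ divide $k$ and put $n=k/s$. Split $\{1,\ldots,k\}$ into blocks $S_1,\ldots,S_n$ of size $s$. Let $\vecu_b$ be the indicator vector of $S_b$, and let $T_b=T\cap S_b$.

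\subsection{Fractional Repetition Codes}

The FRC \cite{tandon} has $\vecg_j=\vecu_b$ for all $j\in S_b$. Its optimal error is $s$ times the number of empty sets $T_b$. If $\rho s\ge2\ln k$, this is zero with probability at least $1-1/k$ \cite{cpe}. An adversary who delays whole blocks causes an error of order $k$.

\subsection{Bernoulli Gradient Codes}

The BGC of expected load $d$ has independent Bernoulli entries with parameter $d/k$. For logarithmic loads, giving all non-stragglers equal weight yields an error of order at most $k/(\rho d)$ \cite{cpe}.

\section{Stochastic Block Codes}

In an SBC \cite{cp}, the entries $\matG_{i,j}$ are independent Bernoulli variables. The parameter is $p$ if $i$ and $j$ lie in the same block and $q$ otherwise. We assume $p>0$ and $q\le\min\{p,1/2\}$. When $s=k$ the parameter $q$ plays no role, and we set it to $0$. The mean and variance of the load are
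$$d=sp+(k-s)q,\qquad D=sp(1-p)+(k-s)q(1-q).$$

Call a column $j\in S_b$ {\it clean} if $\vecg_j=\vecu_b$. The probability of being clean and the expected number of clean non-stragglers in a block are
$$\pi=p^s(1-q)^{k-s},\qquad \lambda=\rho s\pi.$$
Let $W$ be the fraction of blocks that contain no clean non-straggler.

\subsection{Decoding}

The {\it stochastic block decoding} of \cite{cp} adds up one randomly chosen non-straggler from each block, and rescales the sum if $d\ge2s$. Algorithm \ref{alg} chooses clean columns when every block has one. Otherwise it averages within blocks, an option that was suggested but not analyzed in \cite{cp}. The clean columns can be marked in one pass over $\matG$, after which computing $\vecv$ takes $O(k)$ operations.

\begin{algorithm}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{The sets $T_1,\ldots,T_n$ and the list of clean columns.}
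\Output{A decoding vector $\vecv$ supported on $T$.}
$\vecv=\mathbf{0}$\;
\eIf{every $T_b$ contains a clean column}{
for each $b$, set $v_j=1$ for one clean $j\in T_b$\;}{
for each $b$ and each $j\in T_b$, set $v_j=s/(d|T_b|)$\;}
return $\vecv$\;
\caption{Clean-or-average decoding.}\label{alg}
\end{algorithm}

\subsection{Random Stragglers}

Our main theorem identifies the optimal error. On the scale $kD/d^2$, a block with a clean non-straggler costs nothing, and all other blocks cost the same amount. The proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Suppose that $s\to\infty$ and $D\to\infty$. Then
$$\EE\left|\frac{d^2}{kD}\err(\vopt)-\frac{1-\rho}{\rho}\,W\right|\longrightarrow0,$$
and
$$\EE\err(\vopt)=\left(\frac{1-\rho}{\rho}\,e^{-\lambda}+o(1)\right)\frac{kD}{d^2}.$$
\end{theorem}

The theorem allows $D$ to be far below $\ln k$, where the non-straggler columns need not be linearly independent. The proof therefore avoids estimates of the least singular value. It uses a leave-one-out argument, a method familiar from high-dimensional regression \cite{elkaroui}, to compute the optimal weights of the columns that are far from the span of the others. It then shows that the remaining columns matter only when they are clean.

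The next theorem says that clean columns are essentially the only source of exact recovery. It is in the spirit of \cite{cv,dgm}, where dependencies in sparse random matrices are traced to small structures.

\begin{theorem}\label{thm:exact}
Suppose that $d\to\infty$ and $\ln\ln k=o(\ln s)$. Then
$$\PP\big(\err(\vopt)=0\big)=\PP(W=0)+o(1)=\big(1-e^{-\lambda}\big)^{k/s}+o(1).$$
In particular, outside an event of probability $o(1)$, Algorithm \ref{alg} is exact whenever some decoding vector is.
\end{theorem}

Thus exact recovery has a sharp threshold at $\lambda=\ln(k/s)$. For finite $k$ we have the following guarantee. When $D\to\infty$ and $\lambda=O(1)$, its second bound is within a constant factor of the expected optimal error.

\begin{theorem}\label{thm:fast}
The output $\vecv$ of Algorithm \ref{alg} satisfies $\err(\vecv)=0$ with probability at least $1-\frac ks e^{-\lambda}$. If $s\ge2\ln(k)/\rho$, then with probability at least $1-\frac2k$,
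$$\err(\vecv)\le\frac{C}{\rho^{3/2}}\cdot\frac{k(D+\sqrt D)}{d^2},$$
where $C$ is an absolute constant.
\end{theorem}

We now compare these results with \cite[Theorem IV.1]{cp}. That theorem assumes
\begin{equation}\label{eq:old}
s\ge2\ln(k)/\rho,\qquad 1-p\le k^{-2},\qquad q=\gamma/k,\qquad\gamma<s.
\end{equation}
It states that, with probability at least $1-4/k$, stochastic block decoding has error at most
$$B=14\sqrt{\gamma\ln(k)/s}\,\max\{k(1-p+\gamma/s),\,3\ln k\}.$$
This statement fails for small $\gamma$. Take $p=1$, $s\le k/2$ and $\gamma=3s\ln(k)/k$, so that $B=O(\ln^2(k)/\sqrt k)$. With high probability the decoder adds $n$ columns without rescaling. The number of their off-block ones is binomial with mean $n(k-s)q\ge\frac32\ln k$, so the error is at least $1$ with high probability. The gap in the proof is a sub-Gaussian Chernoff bound applied to a binomial variable of small mean. Changing the decoder restores the bound and improves it.

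\begin{cor}\label{cor:old}
Assume \eqref{eq:old}, fix $\delta>0$, and let $k\to\infty$.
\begin{enumerate}
\item With probability at least $1-\frac2k$, the error of Algorithm \ref{alg} is at most $o(1)\cdot B$. If $\gamma\ge1$, it is $O(B/\sqrt{s\gamma\ln k})$.
\item If $\gamma\le\ln(\rho s/\ln k)-1$, Algorithm \ref{alg} has zero error with probability at least $1-\frac1k$.
\item If $\gamma\ge(1+\delta)\ln s$ and $s=o(k)$, then with probability tending to $1$,
$$\err(\vopt)=(1+o(1))\,\frac{1-\rho}{\rho}\cdot\frac{k\gamma}{(s+\gamma)^2}.$$
\end{enumerate}
\end{cor}

The bound for larger $q$ in \cite[Theorem IV.3]{cp} is at least $16s\ln(k)\cdot kD/d^2$, so Theorem \ref{thm:fast} improves it by a factor of order $s\ln k$. Taking $s=k$ in Theorem \ref{thm:main} settles the case of BGCs.

\begin{cor}\label{cor:bgc}
A BGC with expected load $d\to\infty$, $d\le k/2$, satisfies
$$\err(\vopt)=(1+o(1))\,\frac{1-\rho}{\rho}\cdot\frac{k-d}{d}$$
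with probability tending to $1$.
\end{cor}

To first order this equals the error of a symmetric block design of the same load \cite{kadhe}, although a design achieves that error for every set of $r$ non-stragglers.

\subsection{Adversarial Stragglers}

The proposal in \cite{cp} was to choose $p$ and $q$ so that the blocks reduce the error while remaining hidden from an adversary. Theorem \ref{thm:main} shows that these goals conflict.

\begin{cor}\label{cor:adv}
Suppose that $s/\ln k\to\infty$, $d\to\infty$ and $d\le k/2$. Let $\chi=s(p-q)^2/d$.
\begin{enumerate}
\item If $\chi\to0$, the optimal error of the SBC satisfies the formula of Corollary \ref{cor:bgc}.
\item If $\chi$ is bounded away from $0$, a polynomial-time algorithm that knows $s,p,q$ recovers all blocks of nodes from a permuted copy of $\matG$, with probability tending to $1$.
\end{enumerate}
\end{cor}

The hiding condition $\sqrt p-\sqrt q<\sqrt{\ln(k)/s}$ of \cite{cp} gives $\chi\le4\ln(k)/s$, so it falls under the first case. The corollary concerns detection of the blocks. It does not address the complexity of finding the exact worst set of stragglers.

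\section{Conclusion}

We determined the optimal decoding error of SBCs and BGCs under random stragglers, found the threshold for exact recovery, and gave a linear-time decoder that attains this threshold. As the variance of the load grows past roughly $\ln s$, clean columns disappear and the error rises to $\frac{1-\rho}{\rho}kD/d^2$.

When $\lambda\to\infty$ below the exact recovery threshold, Theorem \ref{thm:main} shows that the error is $o(kD/d^2)$ but does not give its order. It also remains open to treat bounded loads and to reach the optimal constant in linear time.

\appendices

\section{Proof of Main Results}

Write $F=\err(\vopt)$ and $\mcE=kD/d^2$. A column of block $b$ has mean $\vecm_b=(p-q)\vecu_b+q\ones$ and a diagonal covariance matrix $\matS_b$. We have
\begin{equation}\label{eq:basic}
\sum_b\vecm_b=\frac ds\ones,\qquad\sum_b\matS_b=\frac Ds\mathbf{I},\qquad kq\le d,\qquad D\le d\le k.
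\end{equation}
Every entry of $\matG$ has variance at most $\min\{1/4,D/s\}$. Each row sum and each column sum has mean $d$ and variance $D$. The model is invariant under relabelings of $\{1,\ldots,k\}$ that preserve the partition into blocks, and we refer to this as symmetry.

For $j\in S_b$ let $\veca_j=\vecg_j-\vecu_b$, with entries $a_{ij}$. We say that entry $(i,j)$ is {\it flipped} if $a_{ij}\ne0$. The expected number of flips in a row or a column is $\nu=s(1-p)+(k-s)q$. Our first lemma separates two regimes.

\begin{lemma}\label{lem:regimes}
Let $s,d\to\infty$. If $D\ge\ln^2d$, then $s\pi\to0$. If $D<\ln^2d$, then for large $k$ every flip probability is at most $2D/s$, and
$$\nu\le2D,\qquad kq\le4D,\qquad d/s\to1,\qquad\pi=e^{-D+o(1)}.$$
\end{lemma}

\begin{IEEEproof}
If $p\le1/2$, then $s\pi\le s2^{-s}$. If $p>1/2$, then $s\pi\le2de^{-\nu}\le2de^{-D}$. This proves the first claim.

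Now let $D<\ln^2d$. Then $p>1/2$ for large $k$, since otherwise $d\le2D$. Each flip probability $\xi_i$ of a column is therefore at most twice the variance of its entry. This gives the bounds on $\xi_i$ and $\nu$, and $kq\le2(k-s)q\le4D$. Also $|d-s|\le\nu=o(d)$. Finally, both $D$ and $-\ln\pi$ equal $\nu+O(\sum_i\xi_i^2)$, and $\sum_i\xi_i^2\le4D^2/s\to0$.
\end{IEEEproof}

\subsection{Independent Stragglers}

We first work in the {\it independent model}, where each node belongs to $T$ independently with probability $t=1-\epsilon$. In Lemmas \ref{lem:crude}--\ref{lem:indep} we assume $s,D\to\infty$ and $t\to t_0\in(0,1)$. To prove a limit, it is enough to prove it along some subsequence of any given subsequence. We therefore pass to subsequences freely, and constants may depend on the subsequence.

Let $\matP$ be the orthogonal projection onto the orthogonal complement of the columns indexed by $T$. The optimal residual is $\vecy=\matP\ones=\ones-\matG\vopt$, and $F=\|\vecy\|^2=\ip{\ones}{\vecy}$. A superscript $(j)$ or $(j,l)$ means that these indices are removed from $T$. Conditioning on $j\notin T$ shows that, for any function $\psi\ge0$,
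\begin{equation}\label{eq:remove}
\EE\psi(\matG,T\setminus\{j\})\le\epsilon^{-1}\EE\psi(\matG,T).
\end{equation}
For every $j$, whether or not it is in $T$, define
$$h_j=\|\matP^{(j)}\vecg_j\|^2,\qquad x_j=\ip{\vecg_j}{\vecy^{(j)}}/h_j,\qquad\Delta_j=x_j^2h_j,$$
with $x_j=0$ if $h_j=0$. Then $\Delta_j$ is the decrease in optimal error when $j$ is added to $T\setminus\{j\}$. The vector $\vecy^{(j)}-\vecy$ lies in the range of $\matP^{(j)}$ and has squared norm $\Delta_j\II\{j\in T\}$. Taking the inner product of $\ones=\matG\vopt+\vecy$ with $\matP^{(j)}\vecg_j$ gives
\begin{equation}\label{eq:weight}
(\vopt)_j=x_j\qquad\text{if }j\in T\text{ and }h_j>0.
\end{equation}

We begin with the order of magnitude of the error.

\begin{lemma}\label{lem:crude}
$\EE F=O(\mcE)$.
\end{lemma}

\begin{IEEEproof}
Let $n'$ be the number of non-empty $T_b$. We have $\PP(n'<n/2)\le2^n\epsilon^{k/2}\le e^{-ck}$. Since $F\le k$ and $\mcE\ge D/k$, this event is negligible.

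If $n'\ge n/2$, put $\alpha=1/(p-q+qn')\le2s/d$, and set $v_j=\alpha/|T_b|$ for $j\in T_b$. The vector $(\EE\matG)\vecv$ equals $1$ on blocks with $T_b\neq\emptyset$ and $1-\alpha(p-q)$ on the others. Hence
$$\EE[F\mid T]\le\frac{4s^2}{d^2}\Big(D\sum_{b:T_b\ne\emptyset}\frac1{|T_b|}+s(n-n')\Big).$$
Since $\EE[1/(|T_b|+1)]\le1/(ts)$, the expression in parentheses has expectation at most $n(2D/(ts)+s\epsilon^s)=O(nD/s)$.
\end{IEEEproof}

Next we need the standard estimate for the distance from a random vector to a fixed subspace, as in \cite{tv}.

\begin{lemma}\label{lem:dist}
Let $\matQ$ be a fixed orthogonal projection, let $j\in S_b$, and put $a^2=\|\matQ\vecm_b\|^2+\tr(\matQ\matS_b)$. Then
$$\EE\big|\|\matQ\vecg_j\|^2-a^2\big|\le16a,\qquad\PP\big(\|\matQ\vecg_j\|\le a/2\big)\le Ce^{-ca^2}.$$
\end{lemma}

\begin{IEEEproof}
The variable $Z=\|\matQ\vecg_j\|$ is a convex $1$-Lipschitz function of independent $[0,1]$-valued variables. Talagrand's inequality \cite[Chapter 7]{blm} gives $\PP(|Z-m|\ge u)\le4e^{-u^2/4}$, where $m$ is a median of $Z$. Thus $\EE(Z-m)^2\le16$. Since $\EE Z^2=a^2$, we get $|a-m|\le4$, which gives the tail bound. We also get $\EE(Z-a)^2\le64$, and Cauchy--Schwarz gives $\EE|Z^2-a^2|\le8\cdot2a$.
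\end{IEEEproof}

To apply this lemma to $h_j$, we must control $\tau_b=\tr(\matP\matS_b)$.

\begin{lemma}\label{lem:trace}
Along a subsequence, there is a constant $\kappa\in(0,1)$ such that $\eta=\PP(\tau_b<4\kappa D)$ satisfies $\eta=O(1/s)$ and $kq\eta\to0$. Moreover,
\begin{equation}\label{eq:bad}
\PP(h_j<\kappa D)\le\eta+Ce^{-cD},\qquad\EE|\tau_b-\epsilon D|=o(D).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The matrix $\matP^{(j)}-\matP$ is a projection of rank at most one. So $\delta_{j,b}=\tau_b^{(j)}-\tau_b$ is non-negative, and $\sum_b\delta_{j,b}\le D/s$ by \eqref{eq:basic}. By symmetry, $\EE\sum_j\delta_{j,b}\le D$. Apply the Efron--Stein inequality \cite{blm} to the independent pairs $(\vecg_j,\II\{j\in T\})$. This gives
\begin{equation}\label{eq:var}
\Var\tau_b\le\sum_j\EE\delta_{j,b}^2\le D^2/s.
\end{equation}
By symmetry again, $\EE\tau_b=(D/k)\EE\tr\matP\ge\epsilon D$. Chebyshev's inequality gives $\eta=O(1/s)$ for any $\kappa\le(1-t_0)/10$.

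If $kq=o(s)$, it follows that $kq\eta\to0$. Otherwise we may assume $kq\ge cs$, so that $D=O(kq)$. We claim that $\eta\le e^{-ck}$ for small enough $\kappa$. Suppose first that $s\le\epsilon k/4$. With probability at least $1-e^{-ck}$ we have $\tr\matP\ge k-|T|\ge\epsilon k/2$, and then
$$\tau_b\ge q(1-q)(\tr\matP-s)\ge\epsilon kq/8\ge4\kappa D.$$
Suppose instead that $s>\epsilon k/4$. Changing one pair changes $\tau_b$ by at most $D/s$, so the bounded differences inequality gives $\eta\le e^{-cs^2/k}$. The claim follows, and with it $kq\eta\to0$.

For $j\in S_b$, let $A_j$ be the event $\tau_b^{(j)}<4\kappa D$. It is independent of $\vecg_j$ and implies $\tau_b<4\kappa D$. Conditioning on $\matP^{(j)}$ and using Lemma \ref{lem:dist},
\begin{equation}\label{eq:badtail}
\PP(h_j<\kappa D,\ A_j^c)\le Ce^{-cD}.
\end{equation}
This proves the first part of \eqref{eq:bad}. The columns $j\in T$ with $h_j>0$ are linearly independent, so $\EE\tr\matP\le\epsilon k+k\PP(h_1=0)=(\epsilon+o(1))k$. Together with \eqref{eq:var}, this proves the second part.
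\end{IEEEproof}

\subsection{The Weights of Good Columns}

Call column $j$ {\it good} if $h_j\ge\kappa D$ and {\it bad} otherwise, and let $\tilde x_j=x_j\II\{j\text{ good}\}$. Call the sequence of probabilities $t$ {\it regular} if $\EE\Delta_j=O(D/d^2)$. We will see that regular values can be found in every interval. For regular $t$,
\begin{equation}\label{eq:xsquare}
\EE\tilde x_j^2\le\EE\Delta_j/(\kappa D)=O(d^{-2}).
\end{equation}
Define
$$M_b=\frac dD\ip{\vecm_b}{\vecy},\qquad U_b=\frac ds\sum_{j\in T_b}\tilde x_j.$$
By \eqref{eq:basic},
\begin{equation}\label{eq:average}
\frac F\mcE=\frac1n\sum_bM_b.
\end{equation}
So $M_b$ measures the share of the error due to block $b$, while $U_b$ measures the total weight of its good columns. The next lemma relates the two.

\begin{lemma}\label{lem:cavity}
If $t$ is regular, then $\EE|tM_b-\epsilon U_b|\to0$ and $\EE U_b^2=O(1)$.
\end{lemma}

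\begin{IEEEproof}
The second claim follows from \eqref{eq:xsquare}. For the first, fix $j\in S_b$, and write $\vecz_l=\vecg_l-\vecm_b$ for $l\in S_b$.

{\it Step 1: the distance $h_j$.} If $T_b\setminus\{j\}$ is non-empty, then $\matP^{(j)}\vecm_b=-\matP^{(j)}\bar\vecz$, where $\bar\vecz$ is the average of the $\vecz_l$ over this set. This case contributes $O(D/s)$ to $\EE\|\matP^{(j)}\vecm_b\|^2$. If the set is empty, we use $\|\matP^{(j)}\vecm_b\|^2\le2s+2q^2\|\vecy^{(j)}\|^2$. By \eqref{eq:remove} and Lemma \ref{lem:crude}, this case contributes at most $2s\epsilon^{s-1}+O(q^2\mcE)$, and $q^2\mcE\le D/k$. Therefore
\begin{equation}\label{eq:mean}
\EE\|\matP^{(j)}\vecm_b\|^2=o(D).
\end{equation}
Since $|\tau_b^{(j)}-\tau_b|\le D/s$, Lemmas \ref{lem:dist} and \ref{lem:trace} now give $\EE|h_j-\epsilon D|=o(D)$.

{\it Step 2: one column.} Let $H_j=(h_j-\epsilon D\,\II\{j\text{ good}\})^2/h_j$, with $H_j=0$ if $h_j=0$. If $j$ is good, then $H_j\le|h_j-\epsilon D|/\kappa$. If $j$ is bad, then $H_j\le\kappa D$. Hence $\EE H_j=o(D)$. Since $\ip{\vecg_j}{\vecy^{(j)}}=x_jh_j$, regularity and Cauchy--Schwarz give
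$$\EE\big|\ip{\vecg_j}{\vecy^{(j)}}-\epsilon D\tilde x_j\big|=\EE\sqrt{\Delta_jH_j}=o(D/d).$$
In the same way, \eqref{eq:mean} gives
$$\EE\big|\ip{\vecm_b}{\vecy^{(j)}-\vecy}\big|\le\EE\big[\|\matP^{(j)}\vecm_b\|\sqrt{\Delta_j}\big]=o(D/d).$$
Setting $X_j=\ip{\vecz_j}{\vecy^{(j)}}$, we conclude that
\begin{equation}\label{eq:one}
\EE\Big|M_b+\frac dDX_j-\epsilon d\,\tilde x_j\Big|\to0.
\end{equation}
By \eqref{eq:remove}, symmetry and \eqref{eq:basic},
\begin{equation}\label{eq:X}
\EE X_j^2=\EE\ip{\vecy^{(j)}}{\matS_b\vecy^{(j)}}\le\frac{D}{\epsilon k}\EE F=O(D^2/d^2).
\end{equation}

{\it Step 3: summing over the block.} For distinct $j,l\in S_b$, let $J=\II\{j,l\in T\}$, $X_j'=\ip{\vecz_j}{\vecy^{(j,l)}}$ and $X_l'=\ip{\vecz_l}{\vecy^{(j,l)}}$. Integrating over $\vecg_l$ shows that $\EE JX_j'X_l=\EE JX_j'X_l'=0$. Integrating over $\vecg_j$ shows that $\EE JX_jX_l'=0$. Thus
\begin{align*}
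|\EE JX_jX_l|&=|\EE J(X_j-X_j')(X_l-X_l')|\le\EE(X_j-X_j')^2\\
&\le\EE\|\vecy^{(j)}-\vecy^{(j,l)}\|^2\le\epsilon^{-1}\EE\Delta_l=O(D/d^2).
\end{align*}
With \eqref{eq:X}, this yields
$$\EE\Big(\frac{d}{sD}\sum_{j\in T_b}X_j\Big)^2=O\Big(\frac1s+\frac1D\Big)\to0.$$
Multiply the expression in \eqref{eq:one} by $\II\{j\in T\}$ and average over $j\in S_b$. We obtain $\EE\big|\frac{|T_b|}{s}M_b-\epsilon U_b\big|\to0$.

By \eqref{eq:xsquare}, \eqref{eq:one} and \eqref{eq:X}, $M_b$ is within $o(1)$ in $L^1$ of a variable that is bounded in $L^2$. Since $|T_b|/s-t$ is bounded and tends to $0$ in $L^2$, we may replace $|T_b|/s$ by $t$.
\end{IEEEproof}

\subsection{Columns with Few Flips}

When $D$ is close to $\ln s$, a typical block contains bad columns. We now show that, unless they are clean, they are still not too close to the span of the others. Let $\hat h_j\le h_j$ be the squared distance from $\vecg_j$ to the span of $\ones$ and the columns in $T\setminus\{j\}$. Regularity is not needed here.

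\begin{lemma}\label{lem:flips}
Suppose that $D<\ln^2d$ and $s\pi\le s^{o(1)}$. Fix a block $b$ and a row $i_0\in S_b$. With probability $1-o(1)$:
\begin{enumerate}
\item every column $j$ that is flipped in row $i_0$ has $\hat h_j\ge1$;
\item every column $j\in S_b$ that is not clean has $\hat h_j\ge D^{-13}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Lemma \ref{lem:regimes} gives $(1-o(1))\ln s\le D=O(\ln^2s)$. For a set $I$ of at most two rows, let $\matQ_j^I$ project onto the orthogonal complement of $\ones$, the vectors $\vece_i$ for $i\in I$, and the columns in $T\setminus\{j\}$. Put $h_j^I=\|\matQ_j^I\vecg_j\|^2$, so that $h_j^I\le h_j^\emptyset=\hat h_j$.

The matrix $\matP^{(j)}-\matQ_j^I$ is a projection of rank at most three. Passing from $\matP^{(j)}$ to $\matQ_j^I$ therefore lowers the trace in Lemma \ref{lem:dist} by less than $1$. As in \eqref{eq:badtail}, we get
\begin{equation}\label{eq:hI}
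\PP(h_j^I<4)\le\eta+Ce^{-cD}\le s^{-c}.
\end{equation}
The variable $h_j^I$ does not depend on the rows of $\matG$ in $I$. So the probability that some column flipped in a row of $I$ has $h_j^I<4$ is at most $2\nu s^{-c}$. Taking $I=\{i_0\}$ proves the first claim.

{\it Frozen rows.} Let $\theta=D^{-6}$. Call row $i$ {\it frozen} if the squared distance from $\vece_i$ to the span of $\ones$ and the columns in $T$ is less than $\theta$. In that case
$$\vece_i=\matG\vecv+\beta\ones+\vecw,$$
where $\vecv$ is supported on $T$ and $\|\vecw\|<D^{-3}$. Let $i'$ be a fixed other row in the block of $i$, and let $I=\{i,i'\}$. Applying $\matQ_j^I$ to this equation gives $|v_j|\sqrt{h_j^I}\le D^{-3}$ for every $j$. Subtracting coordinate $i'$ from coordinate $i$ gives
$$1=\sum_j(a_{ij}-a_{i'j})v_j+w_i-w_{i'}.$$
For large $D$, this is impossible if the two rows contain at most $D^2$ flips and all columns with such a flip have $h_j^I\ge4$. The number of these flips has mean at most $4D$, so by the Chernoff bound it exceeds $D^2$ with probability at most $e^{-D}$. Hence there is a constant $c_1>0$ such that each row is frozen with probability at most $s^{-2c_1}$.

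Let $\xi_i$ be the flip probability in row $i$ for a column of $S_b$. Since $\sum_i\xi_i\le2D$, Markov's inequality shows that with probability $1-o(1)$,
\begin{equation}\label{eq:frozen}
\sum_{i\text{ frozen}}\xi_i\le s^{-c_1}.
\end{equation}

Now fix $j\in S_b$ and condition on $\matQ=\matQ_j^\emptyset$, which is independent of $\vecg_j$. Let $\Phi=\{i:\matQ_{i,i}<\theta\}$. Every row in $\Phi$ is frozen. A column that is not clean falls under one of two cases.

{\it Case 1: all flips lie in $\Phi$.} The event \eqref{eq:frozen} implies $\sum_{i\in\Phi}\xi_i\le s^{-c_1}$, which is a condition on $\matQ$ alone. For such $\matQ$, the conditional probability that $\vecg_j$ has at least one flip and has all its flips in $\Phi$ is
$$\pi\Big(\prod_{i\in\Phi}(1-\xi_i)^{-1}-1\Big)=O(\pi s^{-c_1})=o(1/s).$$

{\it Case 2: some flip lies outside $\Phi$.} Let $\sigma_i=\pm1$ be the sign of a flip in row $i$. Undoing this flip shows that
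$$\PP\big(a_{ij}\ne0,\ \|\matQ\vecg_j\|<\theta/2\mid\matQ\big)\le\frac{\xi_i}{1-\xi_i}\,\PP\big(\|\matQ\vecg_j+\sigma_i\matQ\vece_i\|<\theta/2\mid\matQ\big).$$
If $i\notin\Phi$, the event on the right forces $|(\matQ\vecg_j)_i|>\theta/2$ and $\|\matQ\vecg_j\|<2$. For a given $\vecg_j$, it can thus hold for at most $16/\theta^2$ rows $i\notin\Phi$, and for none unless $h_j^\emptyset<4$. Sum over $i\notin\Phi$, average over $\matQ$, and use \eqref{eq:hI}. The probability that $\vecg_j$ has a flip outside $\Phi$ and $\hat h_j<\theta^2/4$ is at most
$$\frac{4D}{s}\cdot\frac{16}{\theta^2}\cdot s^{-c}=o(1/s).$$

Since $\theta^2/4\ge D^{-13}$ for large $D$, the second claim follows from \eqref{eq:frozen} and a union bound over $j\in S_b$.
\end{IEEEproof}

\subsection{The Optimal Error}

We can now compute the error in the independent model.

\begin{lemma}\label{lem:indep}
If $t$ is regular, then $\EE|F/\mcE-(\epsilon/t)W|\to0$.
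\end{lemma}

\begin{IEEEproof}
We treat the two regimes of Lemma \ref{lem:regimes} in turn.

{\it Case 1: $D\ge\ln^2d$.} Here $\EE(1-W)\le s\pi\to0$. By \eqref{eq:average} and Lemma \ref{lem:cavity}, it suffices to show that $\frac1n\sum_bU_b\to1$ in $L^1$.

Let $R$ be the union of the supports of the bad columns in $T$. Recall the events $A_j$ from the proof of Lemma \ref{lem:trace}. By \eqref{eq:badtail} and Cauchy--Schwarz, the bad columns for which $A_j$ fails contribute $O(kde^{-cD})=o(k)$ to $\EE|R|$. The in-block entries of the columns for which $A_j$ holds lie in blocks with $\tau_b<4\kappa D$, so they contribute at most $k\eta$. Their off-block entries contribute at most $k\cdot\eta kq$, because $A_j$ is independent of $\vecg_j$. Hence $\EE|R|=o(k)$.

Let $d_j$ be the number of ones of $\vecg_j$ outside $R$. By symmetry and Cauchy--Schwarz,
$$d-\EE d_j=\frac1k\EE\sum_{i\in R}\sum_l\matG_{i,l}\le\sqrt{(d^2+D)\EE|R|/k}=o(d).$$
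Since also $\EE d_j^2\le d^2+D$, we have $\EE(d_j-d)^2=o(d^2)$. Sum the equation $\ones-\vecy=\matG\vopt$ over the rows outside $R$. The bad columns drop out, and \eqref{eq:weight} gives
$$k-|R|-\sum_{i\notin R}y_i=\sum_{j\in T}\tilde x_jd_j.$$
On the left, $\EE\sum_i|y_i|\le\sqrt{k\EE F}=o(k)$. On the right, \eqref{eq:xsquare} shows that replacing each $d_j$ by $d$ changes the sum by $o(k)$ in $L^1$. Thus $\frac1n\sum_bU_b=\frac dk\sum_{j\in T}\tilde x_j\to1$ in $L^1$.

{\it Case 2: $D<\ln^2d$.} Let $N_b$ be the event that $T_b$ has no clean column. By \eqref{eq:average}, it suffices to show that $\EE|M_b-(\epsilon/t)\II\{N_b\}|\to0$. Outside $N_b$ we have $\ip{\vecu_b}{\vecy}=0$, so $M_b=dqF/D$. This last variable has expectation $O(kq/d)\to0$. By Lemma \ref{lem:cavity}, it remains to prove that
\begin{equation}\label{eq:goal}
(U_b-1)\II\{N_b\}\to0\quad\text{in probability.}
\end{equation}
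If $s\pi\to\infty$, this holds because $\PP(N_b)\to0$. Otherwise we may assume $s\pi=O(1)$, and Lemma \ref{lem:flips} applies. With $\vecv=\vopt$, row $i_0\in S_b$ of the equation $\ones-\vecy=\matG\vecv$ reads
\begin{equation}\label{eq:row}
1-y_{i_0}=\sum_{j\in T_b}v_j+\sum_{j\in T}a_{i_0j}v_j.
\end{equation}
We have $\EE y_{i_0}^2=\EE F/k\to0$. Suppose that $N_b$ and the conclusions of Lemma \ref{lem:flips} hold. By \eqref{eq:weight}, the last sum in \eqref{eq:row} is at most $\sum_j|a_{i_0j}|\sqrt{\Delta_j}$ in absolute value. By symmetry, this bound has expectation
$$\EE\big[\|\veca_1\|_1\sqrt{\Delta_1}\big]=O(D^{3/2}/d)\to0.$$
The bad columns contribute at most $D^{13/2}\sum_{j\in S_b}\sqrt{\Delta_j}\,\II\{j\text{ bad}\}$ to the first sum. By \eqref{eq:bad}, this bound has expectation
$$O\Big(D^7\,\frac sd\,\sqrt{\eta+Ce^{-cD}}\Big)\to0.$$
The good columns contribute $(s/d)U_b$ to the first sum. Since $d/s\to1$, this proves \eqref{eq:goal}.
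\end{IEEEproof}

Monotonicity now removes the regularity assumption and returns us to a fixed number of stragglers.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $\phi(t)$ be the value of $\EE F$ in the independent model. It is a polynomial in $t$, and differentiating the product measure gives $\phi'(t)=-\sum_j\EE\Delta_j=-k\EE\Delta_1$. Fix a small $\delta>0$. Lemma \ref{lem:crude} and the mean value theorem give regular sequences
$$t_-\in(\rho_0-2\delta,\rho_0-\delta),\qquad t_+\in(\rho_0+\delta,\rho_0+2\delta),$$
which we may assume converge.

Give the nodes independent uniform labels in $[0,1]$. Let $T$ consist of the nodes with the $r$ smallest labels, and let $T_\pm$ consist of those with labels below $t_\pm$. With probability at least $1-e^{-ck}$ we have $T_-\subseteq T\subseteq T_+$. On this event, with the obvious notation,
$$F_+\le F\le F_-,\qquad W_+\le W\le W_-.$$
The complementary event is negligible because $k/\mcE\le k^2$ for large $k$.

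We have $\EE W_\pm=(1-t_\pm\pi)^s$. The derivative of $(1-t\pi)^s$ in $t$ is at most $1/t$ in absolute value, so $\EE(W_--W_+)=O(\delta)$. Lemma \ref{lem:indep}, applied at $t_-$ and $t_+$, now gives
$$\limsup\EE\Big|\frac F\mcE-\frac{1-\rho}\rho W\Big|=O(\delta),$$
with a constant depending only on $\rho_0$. Letting $\delta\to0$ proves the first statement. The same comparison gives $\EE W=(1-\rho\pi)^s+o(1)=e^{-\lambda}+o(1)$, which proves the second.
\end{IEEEproof}

\subsection{Exact Recovery and Fast Decoding}

We use two facts about the hypergeometric variables $|T_b|$. First, the expectation of a convex function of $|T_b|$ is at most its expectation under the binomial law with parameters $s$ and $\rho$ \cite[Theorem 4]{hoeffding}. In particular, Chernoff bounds apply to $|T_b|$, and
\begin{equation}\label{eq:union}
\PP(W>0)\le n\,\EE(1-\pi)^{|T_b|}\le n(1-\rho\pi)^s\le ne^{-\lambda}.
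\end{equation}
Second, non-increasing functions of $|T_b|$ and $|T_{b'}|$ have non-positive covariance when $b\ne b'$ \cite{jp}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:exact}]
Clearly $W=0$ implies $F=0$. If $\lambda\ge2\ln k$, the theorem follows from \eqref{eq:union}. If $D\ge\ln^2d$, then $\lambda\to0$, and Theorem \ref{thm:main} shows that all three quantities tend to $0$. We may therefore assume $\lambda<2\ln k$ and $D<\ln^2d$. Then $s\pi\le s^{o(1)}$, and Lemma \ref{lem:regimes} gives $D\to\infty$.

Consider the independent model. On the event of Lemma \ref{lem:flips}, no vector $\vecv$ that is supported on $T$ and vanishes on the clean columns of $S_b$ can satisfy $\matG\vecv=\ones$. Indeed, this equation forces $v_j=0$ whenever $\hat h_j>0$. So $\vecv$ would vanish on $S_b$ and on every column flipped in row $i_0$, giving $(\matG\vecv)_{i_0}=0$.

Conditionally on $N_b$, each column of $S_b$ is independently a non-clean non-straggler with probability $t'(1-\pi)$, where $t'=t/(1-t\pi)=t+o(1)$. The conditioned model can thus be coupled so that its non-straggler columns are among those of the model with parameter $t'$, excluding the clean columns of $S_b$. The previous paragraph, applied at $t'$, gives
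$$\PP(F=0\mid N_b)\to0.$$

The variable $K=nW$ is binomial with parameters $n$ and $w=(1-t\pi)^s$. We have just shown that $\EE[K\,\II\{F=0\}]=o(\EE K)$. For fixed $\delta\le1/2$, it follows that $\PP(F=0,\ K\ge\delta\EE K)\to0$. Also $\PP(0<K<\delta\EE K)\le4\delta$: this event is empty if $\EE K\le1/\delta$, and otherwise Chebyshev's inequality applies. Hence, in the independent model,
$$\PP(F=0)=\PP(W=0)+o(1)=(1-w)^n+o(1).$$

Finally, use the coupling from the proof of Theorem \ref{thm:main} with $t_\pm=\rho\pm k^{-1/3}$. The inclusions $T_-\subseteq T\subseteq T_+$ hold with probability $1-o(1)$. Since $s\pi=O(\ln k)$ and $s\pi^2\to0$, both values of $t$ give $w=(1+o(1))e^{-\lambda}$. The derivative of $(1-w)^n$ is at most $1/w$ in absolute value, so both give $(1-w)^n=(1-e^{-\lambda})^n+o(1)$. The events $F=0$ and $W=0$ are increasing in $T$, and the theorem follows.
\end{IEEEproof}

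\begin{IEEEproof}[Proof of Theorem \ref{thm:fast}]
The first statement is \eqref{eq:union}. For the second, let $\bar\vecv$ be the vector from the averaging branch, which depends only on $T$. Let $Y=\|(\matG-\EE\matG)\bar\vecv\|^2$. With probability at least $1-ne^{-\rho s}\ge1-1/k$, no $T_b$ is empty. In that case $(\EE\matG)\bar\vecv=\ones$ by \eqref{eq:basic}, so the error of the algorithm is either $0$ or $Y$.

Put $\omega_b=1/\max\{|T_b|,1\}$. Then
$$\EE[Y\mid T]\le\bar Y:=(s/d)^2D\sum_b\omega_b.$$
Given $T$, the coordinates of $(\matG-\EE\matG)\bar\vecv$ are independent. Let $\sigma_{ij}^2=\Var\matG_{i,j}$. Bounding the fourth moment of each coordinate and using Cauchy--Schwarz,
$$\Var(Y\mid T)\le\sum_i\Big[3\Big(\sum_j\sigma_{ij}^2\bar v_j^2\Big)^2+\sum_j\sigma_{ij}^2\bar v_j^4\Big]\le(3D^2+D)\frac{s^4}{d^4}\sum_b\omega_b^3.$$
We have $\PP(|T_b|<\rho s/2)\le e^{-\rho s/8}$ and $\Var|T_b|\le\rho s$. Splitting according to whether $|T_b|<\rho s/2$ gives
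$$\EE\omega_b^3\le\frac{C}{(\rho s)^3},\qquad\EE\Big(\omega_b-\frac1{\rho s}\Big)^2\le\frac{C}{(\rho s)^3}.$$
Hence $\EE\bar Y\le C\mcE/\rho$. Since distinct $\omega_b$ have non-positive covariance, the variable $Z=(Y-\EE[Y\mid T])+(\bar Y-\EE\bar Y)$ satisfies
$$\EE Z^2\le\frac{Ck(D^2+D)}{\rho^3d^4}.$$
Now $Y\le\EE\bar Y+Z$, and $Z\le\sqrt{k\EE Z^2}$ with probability at least $1-1/k$. This gives the stated bound.
\end{IEEEproof}

\subsection{The Corollaries}

\begin{IEEEproof}[Proof of Corollary \ref{cor:old}]
Let $\gamma_0=\ln s/(4\ln k)$. If $\gamma\le\gamma_0$, then $\pi\ge1-1/k-\gamma\ge1-2\gamma_0$ for large $k$. Thus $\lambda\ge2\ln k-\ln s$, and the error is zero with probability at least $1-1/k$.

If $\gamma>\gamma_0$, then $D\le2\gamma$ and $d\ge s/2$. Since $B\ge k\sqrt{\ln k}\,(\gamma/s)^{3/2}$, the ratio of the bound in Theorem \ref{thm:fast} to $B$ is
$$O\Big(\frac{\gamma^{-1/2}+\gamma^{-1}}{\sqrt{s\ln k}}\Big)=O\Big(\frac{\sqrt{\ln k}}{\sqrt s\,\ln s}\Big)=o(1).$$
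This proves the first statement.

In the second statement, $\pi\ge e^{-\gamma-o(1)}$, so $\lambda\ge2\ln k$ for large $k$, and \eqref{eq:union} applies. In the third, $D\sim\gamma$, $d\sim s+\gamma$ and $\lambda\le s^{-\delta+o(1)}$. So $W\to1$ in probability, and Theorem \ref{thm:main} applies.
\end{IEEEproof}

For Corollary \ref{cor:bgc}, take $s=k$ and $p=d/k$. Then $D=d(1-d/k)$ and $\lambda\le k2^{-k}$.

\begin{IEEEproof}[Proof of Corollary \ref{cor:adv}]
A direct computation gives
$$D=d(1-d/k)-(1-s/k)\chi d.$$
If $\chi\to0$, then $D\sim d(1-d/k)$, and $\lambda\to0$ by Lemma \ref{lem:regimes}. Theorem \ref{thm:main} gives the first statement.

For the second, note that $\chi\le p$ because $d\ge sp$. Hence $d\ge\chi s$, and $d/\ln k\to\infty$. For $j\ne l$, the inner product $\ip{\vecg_j}{\vecg_l}$ is a sum of independent Bernoulli variables. Its mean is $sp^2+(k-s)q^2$ if $j$ and $l$ share a block, and $2spq+(k-2s)q^2$ otherwise. Both means are at most $d$, and they differ by $\chi d$. By Bernstein's inequality, comparing the inner product with the midpoint of the two means misclassifies a given pair with probability at most $2e^{-c\chi^2d}=o(k^{-2})$. A union bound shows that all pairs are classified correctly with probability tending to $1$.
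\end{IEEEproof}

\end{document}
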